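\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}

\title{Phase Retrieval using Multivalued Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balan and Zou showed that an injective phaseless analysis map has a Lipschitz left inverse on the whole measurement space. In this note we drop injectivity. The inverse now returns an unordered list of $Q$ candidates, which must contain the true signal and be a Lipschitz function of the data. For every real frame we determine the best Lipschitz constant of such an inverse up to a factor $4000Q$, in terms of a bound that involves only $Q+1$ signals at a time. The factor depends neither on the dimension nor on the number of frame vectors. We then find the exact worst-case length of the list: if no measurement is shared by more than $2^d$ signals, then $2^{d(d+1)/2}$ candidates suffice, and for some frames fewer do not. The main tool is a multivalued counterpart of the theorems of Kirszbraun and Dilworth.
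\end{abstract}

\section{Introduction}\label{sec1}

Let $\fc=\{f_1,\ldots,f_m\}$ span a real or complex Hilbert space $H$ of dimension $n\geq2$, and let $\hat H$ be the quotient of $H$ by the unimodular scalars. The intensity and magnitude measurements of a signal are
\[
\alpha(x)=\left(|\ip{x}{f_k}|^2\right)_{1\le k\le m},\qquad
\beta(x)=\left(|\ip{x}{f_k}|\right)_{1\le k\le m}.
\]
Both are maps from $\hat H$ to $\R^m$. When they are injective, $\fc$ is called \emph{phase retrievable}. For such frames Balan and Zou constructed Lipschitz left inverses on all of $\R^m$, first for $\alpha$ \cite{BZ14} and then for $\beta$ \cite{BZ15}. Their Lipschitz constants are optimal up to an absolute factor.

We ask what remains of this result when $\fc$ is not phase retrievable, as happens for every real frame with $m\le 2n-2$ \cite{BCE06}. Reconstruction must then return several candidates. Can these be chosen to move in a Lipschitz way with the data? How many are needed, and what is the best constant?

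This is not an extension problem, because there is no map to extend. The fibers of $\beta$ need not vary continuously: a second solution can disappear under an arbitrarily small change of the signal. A continuous list has to keep following that solution after it has become false, and still have an entry available when another one appears.

Earlier work treats neighboring questions. Lower Lipschitz bounds for injective $\beta$ are studied in \cite{BW13,BCMN13}. Counting the solutions of a real phaseless system is analogous to list recovery of linear codes \cite{BCDZ25}, where continuity plays no role. Maps into unordered $Q$-tuples were introduced by Almgren. They admit Lipschitz extensions with a loss depending on the dimension \cite{DS11}, and in general no lossless extension \cite{LM14}. Finiteness principles for Lipschitz selections of convex sets are proved in \cite{FS18}. We know of no earlier criterion for a set to be contained in the graph of a Lipschitz $Q$-valued map in arbitrary dimension. We give one that is free of the dimension, and use it to answer the questions above.

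Section \ref{sec2} fixes the notation and states the results. They are proved in Section \ref{sec3}.

\section{Notations. Statement of the Results}\label{sec2}

All norms are Euclidean; for matrices this means the Frobenius norm. We write $B$ for the upper frame bound, so that $\norm{\beta(x)-\beta(y)}\le\sqrt B\norm{x-y}$. On $\hat H$ we use the metric
\[
D(x,y)=\min_{|a|=1}\norm{x-ay},
\]
called $D_2$ in \cite{BZ14}. The metric suited to $\alpha$ is
\[
d_1(x,y)=\sqrt{(\norm x^2+\norm y^2)^2-4|\ip xy|^2}\ \ge\ \norm x\,D(x,y).
\]
Let $Sym(H)$ be the space of self-adjoint operators, and $S^{1,0}(H)$ the set of nonnegative ones of rank at most one. We need the following two maps.

\begin{theorem}[\cite{BZ14,BZ15}]\label{known}
\mbox{}
\begin{enumerate}
\item The map $\Phi(x)=xx^*/\norm x$, $\Phi(0)=0$, is a bijection from $\hat H$ onto $S^{1,0}(H)$, and $D(x,y)\le\norm{\Phi(x)-\Phi(y)}\le\sqrt2D(x,y)$.
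\item There is a retraction $\pi:Sym(H)\to S^{1,0}(H)$ with Lipschitz constant at most $3+2\sqrt2$.
\end{enumerate}
\end{theorem}

For a metric space $(Y,\rho)$, let $\A_Q(Y)$ be the set of unordered $Q$-tuples of points of $Y$, repetitions allowed. It carries the matching distance
\[
\min_{\sigma}\max_{1\le i\le Q}\rho(y_i,y'_{\sigma(i)}),
\]
where $\sigma$ runs over all permutations. The \emph{graph} of $\Omega:X\to\A_Q(Y)$ is the set of pairs $(c,y)$ with $y\in\Omega(c)$.

\begin{definition}
A \emph{$Q$-valued left inverse} of $\beta$ is a map $\Omega:\R^m\to\A_Q(\hat H)$ such that $x\in\Omega(\beta(x))$ for all $x\in\hat H$. We denote by $\Lambda_Q\in[0,\infty]$ the infimum of the Lipschitz constants of these maps. The \emph{$Q$-th lower Lipschitz bound} of $\beta$ is
\begin{equation}\label{eq:ell}
\ell_Q=\inf_{x_0,\ldots,x_Q\in\hat H\ \mathrm{distinct}}\ \ \max_{i\ne j}\ \frac{\norm{\beta(x_i)-\beta(x_j)}}{D(x_i,x_j)} .
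\end{equation}
\end{definition}

Thus $\ell_1$ is the usual lower Lipschitz bound. In (\ref{eq:ell}) each pair is compared at its own scale, and different pairs may have very different scales.

The next proposition explains why we work with real magnitudes and with unordered lists. It also shows that $\ell_2$ can be large when $\ell_1=0$.

\begin{proposition}\label{prop}
1. Suppose $\fc$ is not phase retrievable. Then $\alpha$, with the metric $d_1$, has no Lipschitz $Q$-valued left inverse for any $Q$. If $H$ is complex, neither has $\beta$.

2. Let $H$ be real and $m\le2n-2$. Suppose $\omega_1,\ldots,\omega_N:\R^m\to\hat H$ are $L$-Lipschitz, and every $x\in\hat H$ equals $\omega_i(\beta(x))$ for some $i$. Then
\[
N\ge\frac12\exp\left(\frac{2n-1-m}{2(1+BL^2)}\right).
\]

3. Let $f_1,\ldots,f_m$ be independent standard Gaussian vectors in $\R^n$, with $m\ge\max(1.6n,336)$. With probability at least $1-3e^{-m/200}$ we have $B\le4m$ and $\ell_2\ge\kappa\sqrt m$, where $\kappa>0$ is an absolute constant.
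\end{proposition}

Our first main result shows that $\ell_Q$ governs reconstruction by lists.

\begin{theorem}\label{main}
For every frame of a real Hilbert space and every $Q\ge1$,
\begin{equation}\label{eq:main}
\frac1{\ell_Q}\le\Lambda_Q\le\frac{4000\,Q}{\ell_Q}.
\end{equation}
In particular, $\beta$ has a Lipschitz $Q$-valued left inverse if and only if $\ell_Q>0$.
\end{theorem}

\begin{remark}\rm
The Gaussian frames of Proposition \ref{prop} therefore have a two-valued left inverse with Lipschitz constant $O(1/\sqrt m)$. For $1.6n\le m\le1.9n$, the same constant would require exponentially many single-valued maps. A second candidate also helps at the injectivity threshold $m=2n-1$, where $\ell_1=4^{-n+o(n)}$ in probability (see \cite{WHY26} and its references).
\end{remark}

A list must be at least as long as the largest fiber of $\beta$. Our second main result says exactly how much longer a Lipschitz list may have to be.

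\begin{theorem}\label{price}
Let $H$ be real and let $d\ge1$ be an integer. If every fiber of $\beta:\hat H\to\R^m$ has at most $2^d$ elements, then $\beta$ has a Lipschitz $Q$-valued left inverse with
\[
Q=2^{d(d+1)/2}.
\]
For every $d$ there is a frame satisfying this hypothesis for which no smaller $Q$ is possible.
\end{theorem}

So two candidates always suffice for a two-to-one map, while a four-to-one map may need $8$ and an eight-to-one map may need $64$.

Both theorems rest on a lemma about arbitrary subsets of a product of finite-dimensional Euclidean spaces $X$ and $Y$. It takes the place that Kirszbraun's theorem has in \cite{BZ14}. For $L>0$, call $T\subset X\times Y$ \emph{$L$-steep} if
\[
\norm{y-y'}>L\norm{c-c'}\quad\text{for all distinct }(c,y),(c',y')\in T.
\]

\begin{lemma}\label{lem}
Let $R\subset X\times Y$, $Q\geq1$ and $L>0$.
\begin{enumerate}
\item If $R$ lies in the graph of an $L$-Lipschitz map $X\to\A_Q(Y)$, then every $L$-steep subset of $R$ has at most $Q$ points.
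\item If every $L$-steep subset of $R$ has at most $Q$ points, then $R$ lies in the graph of a $480QL$-Lipschitz map $X\to\A_Q(Y)$.
\end{enumerate}
\end{lemma}

\begin{remark}\rm
For $Q=1$, part 2 holds without loss by Kirszbraun's theorem \cite{WW75}. For $X=Y=\R$ it holds without loss by Dilworth's theorem \cite{Dil50}, applied to the partial order $|y'-y|\le L(c'-c)$. In that case $R$ is even covered by $Q$ single-valued Lipschitz graphs. By parts 2 and 3 of Proposition \ref{prop}, no such covering exists with dimension-free constants in general.
\end{remark}

Some dependence on $Q$ in the lemma is unavoidable.

\begin{example}\label{ex}\rm
We show that the factor $480Q$ cannot be replaced by $o(\sqrt Q)$. Take $X=\C$, $Y=Sym(\R^3)$, $L=200$ and an integer $M\ge1$. Divide the surface of the cube $[-M,M]^3$ into unit squares. Their vertices form $12M^2+1$ antipodal pairs. Let $\gamma$ run along the equator $x_3=0$ with unit speed, starting at a vertex, so that $\gamma(s+4M)=-\gamma(s)$. Let $R$ consist of the \emph{moving} and the \emph{static} points
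\[
\big(e^{2\pi is},\Phi(\gamma(s))\big)\quad\text{and}\quad
\big(e^{2\pi is},\Phi((1+\tfrac a{12M})v)\big),
\]
where $s\in\R$, $v$ is a vertex and $a=1,\ldots,12$. We call $s\bmod1$ the phase. Exactly $Q=4M+12(12M^2+1)$ points of $R$ lie over each point of the unit circle.

Suppose $R$ lies in the graph of a Lipschitz map $\Omega:\C\to\A_Q(Y)$. Applying $\Phi^{-1}\circ\pi$ to the entries of $\Omega(c)$ gives classes $\pm x_1,\ldots,\pm x_Q$. The polynomial $\prod_i\ip{x_i}{\cdot}$ is defined up to sign and is continuous in $c$. It changes sign along the unit circle, since $\gamma(4M)=-\gamma(0)$. Hence it vanishes somewhere in the disc, and there some $x_i$ is zero. On the circle all $\norm{x_i}\ge M$. So $Lip(\Omega)\ge M/(3+2\sqrt2)$, which is of order $\sqrt Q$.

Now let $T\subset R$ be $200$-steep. We show that $|T|\le Q$. If two points of $T$ come from vectors at distance at most $5$ in $\R^3$, their phases differ by at most $1/100$. The parameters $s$ of two moving points of $T$ differ by more than $1/2$.

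Call a vertex $v$ empty if $T$ has no static point at $\pm v$, and let $e$ be the number of empty antipodal pairs. Then $T$ has at most $Q-4M-12e$ static points. Let $\vartheta(v)=\vartheta(-v)$ be the phase of one static point of $T$ at $\pm v$, or $0$ if $v$ is empty. On oriented edges choose numbers $\delta(v,v')\in[-\frac12,\frac12]$ congruent to $\vartheta(v')-\vartheta(v)$ modulo $1$, antisymmetric and invariant under the antipodal map.

The sum of $\delta$ around a square is an integer of modulus at most $2$, and it is zero unless the square has an empty vertex. The sum along $\gamma([0,4M])$ is an integer $W$. Adding over the squares above the equator gives $|2W|\le16e$.

Let $\tilde\vartheta$ be the piecewise linear function that lifts $\vartheta(\gamma(j))$, $j\in\mathbb Z$, with increments $\delta$. Put $\psi(s)=s-\tilde\vartheta(s)$. This function has slope at least $1/2$, and $\psi(s+4M)=\psi(s)+4M-W$. If a moving point of $T$ lies on an edge without empty ends, then $\psi(s)$ is within $1/50$ of an integer, and different parameters give different integers. So there are at most $4M-W$ such points. At most $4e$ moving points of $T$ lie on the other edges. In total there are at most $4M+12e$ moving points, and $|T|\le Q$.
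\end{example}

\begin{remark}\rm
The optimal loss in Lemma \ref{lem} thus has order between $\sqrt Q$ and $Q$. We do not know its exact order, nor whether the factor $Q$ in (\ref{eq:main}) can be removed for frames.
\end{remark}

\section{Proofs of the results}\label{sec3}

{\bf Proof of Proposition \ref{prop}}

1. Let $x,y$ represent different classes with $\beta(x)=\beta(y)$. They are linearly independent, and so are $u=x+y$ and $v=x-y$. For real $t$,
\[
|\ip{u+tv}{f_k}|^2=|\ip u{f_k}|^2+t^2|\ip v{f_k}|^2 .
\]
Hence $\alpha(u+tv)=\alpha(u)+O(t^2)$. In the complex case, first multiply $y$ by a phase so that $\ip u{f_k}=0$ only when $\ip x{f_k}=\ip y{f_k}=0$. Then also $\beta(u+tv)=\beta(u)+O(t^2)$.

By independence there is $\eta>0$ such that, for $|a|=1$ and $|s|\le1$,
\[
\norm{u+tv-a(u+sv)}\ge\eta(|1-a|+|t-as|)\ge\eta|t-s|.
\]
So the classes of $u+i\eps v$, $0\le i\le Q$, are separated by a multiple of $\eps$ in both $D$ and $d_1$. Given a Lipschitz $Q$-valued left inverse, each of them would be within $O(\eps^2)$ of one of the $Q$ entries assigned to the measurement of $u$. This is impossible for small $\eps$.

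2. Choose $u$ of norm $2$ orthogonal to $n-1$ frame vectors. Choose a subspace $W$ of dimension $j=2n-1-m$ orthogonal to the remaining ones. Then $\beta(u+v)=\beta(u-v)$ for $v\in W$. The unit sphere of $W$ is covered by the closed sets
\[
E_i=\{v:\ \omega_i(\beta(u+v))=\pm(u+v)\}.
\]
For $v,v'\in E_i$,
\[
\norm{v-v'}=D(u+v,u+v')\le L\norm{\beta(u+v)-\beta(u-v')}\le L\sqrt B\norm{v+v'}.
\]
By the parallelogram law, $\mathrm{dist}(E_i,-E_i)\ge2\tau$ with $\tau=(1+BL^2)^{-1/2}$. For nonempty $E_i$, the function $\frac12(\mathrm{dist}(v,-E_i)-\mathrm{dist}(v,E_i))$ is odd, $1$-Lipschitz and at least $\tau$ on $E_i$. By L\'evy's inequality \cite[Ch.~14]{Mat02}, $E_i$ has normalized measure at most $2e^{-j\tau^2/2}$. The bound on $N$ follows.

3. Let $F$ be the $m\times n$ analysis matrix. With probability at least $1-2e^{-m/200}$, its singular values lie in $[\sqrt m/10,2\sqrt m]$ \cite[Cor.~5.35]{Ver12}. We work on this event. Let $\mathcal L$ be the set of $m\times3$ matrices whose rows lie on a union of seven lines through the origin. It is invariant under right multiplication by $3\times3$ matrices.

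Suppose $\ell_2<\eps\sqrt m/10$, where $\eps$ is a small absolute constant. Three classes have at least five representatives. So the range of $F$ contains a set $T$ of five vectors with
\[
\norm{\,|z|-|z'|\,}\le\eps\norm{z-z'}\qquad(z,z'\in T).
\]
Let $P$ be the orthogonal projection onto the span of $T$, and put
\[
M_k^2=\norm{Pe_k}^2+\sum_{\{z,z'\}\subset T}\frac{(|z(k)|-|z'(k)|)^2}{\eps^2\norm{z-z'}^2}.
\]
Then $\sum_kM_k^2\le15$. Every unit vector $v$ in the span satisfies $|v(k)|\le M_k$ for all $k$, and $|v(k)|>M_k/4$ for some $k$. If $z(k)$ and $z'(k)$ have the same sign (zero counts as positive), then $|z(k)-z'(k)|\le\eps M_k\norm{z-z'}$.

Set $T_1=T$. For $i=1,2,3$ take a pair $z,z'\in T_i$ realizing the diameter of $T_i$, and an index $k_i$ with $|z(k_i)-z'(k_i)|>M_{k_i}\norm{z-z'}/4$. Split $T_i$ by the sign of coordinate $k_i$, and let $T_{i+1}$ be the larger part. The sets $T_1,\ldots,T_4$ have at least $5,3,2,1$ elements. Fix $z_*\in T_4$. For one member $z_i$ of the $i$-th pair, the unit vector $v_i=(z_i-z_*)/\norm{z_i-z_*}$ satisfies $|v_i(k_i)|\ge M_{k_i}/8$.

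The entries of the matrix $(v_j(k_i)/M_{k_i})_{i,j}$ have modulus at most $1$. The modulus is at least $1/8$ for $j=i$ and at most $\eps$ for $j>i$. For small $\eps$ the inverse of this matrix is therefore bounded by an absolute constant. Let $V=[v_1\,v_2\,v_3]$. Since $\norm{V\xi}\ge|(V\xi)(k_i)|/M_{k_i}$ for each $i$, the least singular value of $V$ is bounded below by an absolute constant.

Each number $z_j(k)-z_*(k)$ is within $\big||z_j(k)|-|z_*(k)|\big|$ of either $0$ or $-2z_*(k)$. There are seven nonzero patterns of these alternatives, so $\mathrm{dist}(V,\mathcal L)\le\sqrt3\,\eps$. Write $V=FUS$, where $U$ is $n\times3$ with orthonormal columns. Then $\norm{S^{-1}}=O(\sqrt m)$, and hence
\begin{equation}\label{eq:net}
\norm{FU-Z}\le\tau\sqrt m\quad\text{for some }Z\in\mathcal L,
\end{equation}
where $\tau\le1$ is an absolute multiple of $\eps$.

Replace $U$ and the directions of the seven lines by elements of $\tau$-nets. As $\norm Z\le5\sqrt m$, the distance in (\ref{eq:net}) stays below $8\tau\sqrt m$. Now fix the net elements and the assignment of rows to lines. The distance from $FU$ to the resulting $m$-dimensional subspace is the norm of a standard Gaussian vector in $\R^{2m}$. It is below $8\tau\sqrt m$ with probability at most $(10\tau)^{2m}$. Since $2m-3n-21\ge m/16$, the total probability is at most
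\[
(6/\tau)^{3n}(3/\tau)^{21}\,7^m(10\tau)^{2m}\le C^m\tau^{m/16}
\]
with $C$ absolute. This is less than $e^{-m}$ for small $\eps$. Q.E.D.

\vspace{5mm}
We turn to the lemma, beginning with the construction.

{\bf Proof of Lemma \ref{lem}, part 2}

By scaling, $L=1$. Assume first that $R$ is finite and nonempty, and write its points as $p=(c_p,y_p)$. We may assume that $Q$ is exactly the largest size of a steep subset, since constant entries can be added to a list.

We cluster the points of $R$ over every ball of $X$, and attach to each cluster a position in $Y$. For each $c$ we then select $Q$ clusters centered at $c$, and take their positions as $\Omega(c)$. Nearby centers are compared as in the interleaving of merge trees \cite{MBW13}.

\emph{Step 1: clusters.} For $c\in X$ and $r\ge0$, consider the graph with vertex set $\{p\in R:\norm{c_p-c}\le r\}$ in which $p,p'$ are adjacent when $\norm{y_p-y_{p'}}\le2r$. Two distinct nonadjacent vertices form a steep pair.

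A \emph{node} with center $c$ and radius $r$ is a triple $\nu=(c,r,\Gamma)$, where $\Gamma$ is a connected component of this graph. Its \emph{weight} $w(\nu)$ is the largest size of a steep subset of $\Gamma$. Nodes are partially ordered by
\[
(c,r,\Gamma)\le(c',r',\Gamma')\iff\norm{c-c'}\le r'-r\ \text{ and }\ \Gamma\subset\Gamma'.
\]
If $\norm{c-c'}\le r'-r$, the first graph is a subgraph of the second. So exactly one node with center $c'$ and radius $r'$ lies above $\nu$. We denote it by $\nu(c',r')$.

Steep subsets of different components have a steep union. Hence, for distinct nodes $\nu_1,\ldots,\nu_s\le\nu'$ with a common center and a common radius,
\begin{equation}\label{eq:super}
w(\nu_1)+\cdots+w(\nu_s)\le w(\nu').
\end{equation}
Taking every second vertex of a shortest path gives a steep set. Such a path therefore has at most $2Q-1$ edges, and
\begin{equation}\label{eq:diam}
\norm{y_p-y_{p'}}\le4Qr\qquad(p,p'\in\Gamma).
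\end{equation}

\emph{Step 2: a local smoothing formula.} The formula is of the kind used in convex-analytic proofs of Kirszbraun's theorem; see \cite{ALM18}. Put $\lambda=1/(40Q)$. Let $A\subset X\times Y$ be finite and nonempty. For a probability vector $\mu$ on $A$ with barycenter $(\bar c,\bar y)$, define
\begin{align*}
J_c(\mu)&=\norm{\bar c-c}^2+\sum_{p\in A}\mu_p\big(\norm{c_p-c}^2-\lambda^2\norm{y_p-\bar y}^2\big)\\
&=\norm{\bar c}^2+\lambda^2\norm{\bar y}^2-4\ip c{\bar c}+2\norm c^2+\sum_{p\in A}\mu_p\big(\norm{c_p}^2-\lambda^2\norm{y_p}^2\big).
\end{align*}
This is a convex quadratic function of $\mu$. If $\mu$ minimizes it, then for every probability vector $\mu'$,
\[
J_c(\mu')-J_c(\mu)\ge\norm{\bar c'-\bar c}^2+\lambda^2\norm{\bar y'-\bar y}^2 .
\]
So all minimizers have the same $\bar y$, which we call $g(c,A)$. If $\mu'$ minimizes $J_{c'}$, adding the two corresponding inequalities gives
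\[
\norm{\bar c'-\bar c}^2+\lambda^2\norm{\bar y'-\bar y}^2\le2\ip{c'-c}{\bar c'-\bar c}\le\norm{c'-c}^2+\norm{\bar c'-\bar c}^2 .
\]
Therefore
\begin{equation}\label{eq:g}
\norm{g(c,A)-g(c',A)}\le40Q\norm{c-c'} .
\end{equation}

The formula is local in the following sense. Suppose that $\lambda\norm{y_p-y_{p'}}\le t$ on $A$, and that $\norm{c_{p_0}-c}\le t$ for some $p_0\in A$. Then
\begin{equation}\label{eq:local}
g(c,A')=g(c,A)\quad\text{whenever}\quad\{p\in A:\norm{c_p-c}\le4t\}\subset A'\subset A .
\end{equation}
To see this, translate so that $c=0$, and let $\mu$ be a minimizer on $A$. We have
\[
2\norm{\bar c}^2-t^2\le J_0(\mu)\le J_0(\delta_{p_0})\le2t^2,
\]
so $\norm{\bar c}\le\frac54t$. Up to a term independent of $p$, the derivative of the expanded expression for $J_0$ with respect to $\mu_p$ is $\norm{c_p+\bar c}^2-\lambda^2\norm{y_p-\bar y}^2$. Every $p$ in the support of $\mu$ minimizes this quantity. Comparison with $p_0$ gives $\norm{c_p+\bar c}^2\le(\frac94t)^2+t^2$, and hence $\norm{c_p}\le4t$. So $\mu$ is also a minimizer on $A'$.

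\emph{Step 3: positions of the nodes.} We construct a map $\phi$ from nodes to $Y$ such that $\phi(c_p,0,\{p\})=y_p$ and
\begin{equation}\label{eq:phi}
\norm{\phi(\nu)-\phi(\nu')}\le160Q\,(r'-r)\quad\text{whenever }\nu\le\nu'.
\end{equation}
Here and below, $\nu=(c,r,\Gamma)$ and $\nu'=(c',r',\Gamma')$.

For every node choose $b(\nu)\in\{y_p:p\in\Gamma\}$. For every $t=2^j$, $j\in\mathbb Z$, choose a lattice $N_t\subset X$ that comes within distance $t$ of every point of $X$. For $r\le t$ put
\[
A_t(\nu)=\big\{\big(e,b(\nu(e,5t))\big):\ e\in N_t,\ \norm{e-c}\le5t-r\big\},\qquad
\phi_t(\nu)=g(c,A_t(\nu)).
\]
Let $p\in\Gamma$. By (\ref{eq:diam}), all second coordinates in $A_t(\nu)$ are within $20Qt$ of $y_p$. Thus they have diameter at most $t/\lambda$, and
\begin{equation}\label{eq:near}
\norm{\phi_t(\nu)-y_p}\le20Qt .
\end{equation}

Let $\nu\le\nu'$ and $r'\le t$. Every node above $\nu'$ is above $\nu$, so $A_t(\nu')\subset A_t(\nu)$. Moreover $A_t(\nu')$ contains all points of $A_t(\nu)$ with $\norm{e-c'}\le4t$, and one of them has $\norm{e-c'}\le t$. By (\ref{eq:local}), $\phi_t(\nu')=g(c',A_t(\nu))$. Now (\ref{eq:g}) gives
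\begin{equation}\label{eq:phit}
\norm{\phi_t(\nu)-\phi_t(\nu')}\le40Q(r'-r).
\end{equation}

For $t/2\le r\le t$ define
\[
\phi(\nu)=(1-\theta)\phi_t(\nu)+\theta\phi_{2t}(\nu),\qquad\theta=2r/t-1.
\]
The two definitions at a dyadic radius agree. If $r,r'\in[t/2,t]$, then (\ref{eq:near}) and (\ref{eq:phit}) bound the left side of (\ref{eq:phi}) by
\[
40Q(r'-r)+\frac{2(r'-r)}t\cdot60Qt=160Q(r'-r).
\]
For general $0<r<r'$, cut the segment from $(c,r)$ to $(c',r')$ at the dyadic radii. The corresponding nodes above $\nu$ form a chain, and we add the estimates along it. Finally, a node of radius $0$ has $\Gamma=\{p\}$, and we set $\phi(\nu)=y_p$. Then (\ref{eq:near}) gives $\norm{\phi(\nu')-y_p}\le40Qr'$. This proves (\ref{eq:phi}).

\emph{Step 4: the list.} Fix $c$ and consider only nodes centered at $c$. There are radii $0=r_0<\cdots<r_N<r_{N+1}=\infty$ such that the graph of Step 1 is constant on each interval $[r_i,r_{i+1})$. Form a multiset $\Sc(c)$ by taking each node $\nu$ of radius $r_i$ with multiplicity
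\[
w(\nu)-\sum\{w(\xi):\ \xi\le\nu,\ \xi\text{ has radius }r_{i-1}\}.
\]
The sum is empty for $i=0$, and the multiplicity is nonnegative by (\ref{eq:super}). Induction on $i$ shows that, for every node $\nu$ centered at $c$,
\begin{equation}\label{eq:count}
\#\{\xi\in\Sc(c):\xi\le\nu\}=w(\nu).
\end{equation}
For large radii the only component is $R$, so $\Sc(c)$ has $Q$ members. Define
\[
\Omega(c)=\big(\phi(\nu)\big)_{\nu\in\Sc(c)}.
\]
For $p\in R$ the node $(c_p,0,\{p\})$ belongs to $\Sc(c_p)$. Hence the graph of $\Omega$ contains $R$.

\emph{Step 5: the Lipschitz bound.} Let $\eps=\norm{c-c'}$. For $\nu\in\Sc(c)$ of radius $r$, put $\nu^+=\nu(c',r+\eps)$. We claim there is a bijection $\sigma:\Sc(c)\to\Sc(c')$ with $\sigma(\nu)\le\nu^+$ for all $\nu$.

Define $\sigma$ in order of increasing radius. Suppose it is the turn of $\nu$, of radius $r$, and let $\xi$ be an earlier member with $\sigma(\xi)\le\nu^+$. Both $\xi^+$ and $\nu^+$ are centered at $c'$ and lie above $\sigma(\xi)$, so $\xi^+\le\nu^+$. It follows that $\xi(c,r)\le\nu^+$. Thus $\nu$ and all such $\xi$ lie below nodes of center $c$ and radius $r$ which are themselves below $\nu^+$. By (\ref{eq:count}) and (\ref{eq:super}), there are at most $w(\nu^+)-1$ such $\xi$. Since $w(\nu^+)$ members of $\Sc(c')$ lie below $\nu^+$, one of them is still free. This proves the claim.

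Let $\sigma'$ be the analogous bijection from $\Sc(c')$ to $\Sc(c)$. The permutation $\sigma'\sigma$ increases each radius by at most $2\eps$. Suppose $2\eps$ is smaller than every nonzero difference of radii in $\Sc(c)$. Then $\sigma'\sigma$ increases no radius, and so it preserves them all. Consequently $\sigma(\nu)$ has radius at least $r-\eps$. By (\ref{eq:phi}),
\[
\norm{\phi(\nu)-\phi(\sigma(\nu))}\le\norm{\phi(\nu)-\phi(\nu^+)}+\norm{\phi(\nu^+)-\phi(\sigma(\nu))}\le480Q\eps .
\]
Hence every $c$ has a neighborhood in which $\Omega(c')$ is within $480Q\norm{c-c'}$ of $\Omega(c)$. A pointwise bound of this kind propagates along segments, so $\Omega$ is $480Q$-Lipschitz.

\emph{Step 6: infinite $R$.} Apply the above to increasing finite subsets of $R$ with dense union, and call the resulting maps $\Omega_j$. Along a subsequence, $q$ entries of $\Omega_j(0)$ stay bounded and the others tend to infinity. Here $q\geq1$, because the graphs have a common point. On any fixed ball and for large $j$, the map $\Omega_j$ then splits into a bounded $480Q$-Lipschitz $q$-valued map and a part that tends to infinity uniformly. By the Arzel\`a--Ascoli theorem, a subsequence of the bounded parts converges locally uniformly. The graph of the limit is closed and contains the finite subsets, so it contains $R$. It remains to add $Q-q$ constant entries. Q.E.D.

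\vspace{5mm}
{\bf Proof of Lemma \ref{lem}, part 1}

We use a degree argument, based on two results of De Lellis and Spadaro \cite[Lemma 1.1 and Theorem 2.1]{DS15}. First, for a Lipschitz map $Y\to\A_Q(Y)$ there is a countable measurable partition of $Y$ such that, on each piece, the map is a list of $Q$ Lipschitz functions, any two of which agree everywhere or nowhere on that piece. Second, if all entries tend to infinity with the argument, then the sum of the push-forwards of the pieces by these functions is a current without boundary.

Suppose $(c_i,y_i)$, $0\le i\le Q$, is an $L$-steep subset of the graph of an $L$-Lipschitz map $\Omega$. The $y_i$ are distinct, and $y_i\mapsto c_i$ is $\theta/L$-Lipschitz for some $0<\theta<1$. Extend this map by the value $c_0$ outside a sufficiently large ball, and then by Kirszbraun's theorem to a $\theta/L$-Lipschitz map $\chi:Y\to X$. The map $G=\Omega\circ\chi$ is $\theta$-Lipschitz and constant outside a ball, and $y_i\in G(y_i)$ for all $i$.

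Let $N(z)$ be the number of solutions $y$ of $y-z\in G(y)$, counted with multiplicity. Since $G$ is bounded and constant outside a ball, $N(z)=Q$ for large $z$.

For small $z$ we use Nadler's iteration \cite{Nad69}. Start with $y^0=y_i$ and $y^1=y_i+z$, and choose $y^{k+1}\in G(y^k)+z$ with $\norm{y^{k+1}-y^k}\le\theta\norm{y^k-y^{k-1}}$. The limit is a solution within $\norm z/(1-\theta)$ of $y_i$. So $N(z)\ge Q+1$ for all small $z$.

On the other hand, $N$ is constant almost everywhere. Indeed, the functions $g_j$ representing $G$ on a piece have derivatives of operator norm at most $\theta$ almost everywhere. Hence $\det(I-Dg_j)>0$. By the area formula, the current associated with $y\mapsto(y-g_j(y))_j$ is $Y$ with multiplicity $N$. This current has no boundary, so the distributional gradient of $N$ vanishes. This is a contradiction. Q.E.D.

\vspace{5mm}
The first theorem now follows by the embed-and-retract scheme of \cite{BZ14,BZ15}.

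{\bf Proof of Theorem \ref{main}}

Suppose $\ell_Q>0$. Let $L=\sqrt2/\ell_Q$ and
\[
R=\{(\beta(x),\Phi(x)):x\in\hat H\}\subset\R^m\times Sym(H).
\]
By Theorem \ref{known}, every $L$-steep pair in $R$ satisfies $\norm{\beta(x)-\beta(y)}<\ell_QD(x,y)$. By (\ref{eq:ell}), $L$-steep subsets therefore have at most $Q$ points. Lemma \ref{lem} gives a $480QL$-Lipschitz map $\R^m\to\A_Q(Sym(H))$ whose graph contains $R$. Apply $\Phi^{-1}\circ\pi$ to each entry. The result is a $Q$-valued left inverse of $\beta$ with Lipschitz constant at most
\[
480\sqrt2\,(3+2\sqrt2)\,Q/\ell_Q<4000\,Q/\ell_Q .
\]

Conversely, take an $L$-Lipschitz $Q$-valued left inverse, $L>0$. Replacing each class by its two representatives $x,-x$ gives an $L$-Lipschitz map $\R^m\to\A_{2Q}(H)$ whose graph contains every $(\beta(x),x)$. If $L\ell_Q<1$, there are $Q+1$ classes with $L\norm{\beta(x_i)-\beta(x_j)}<D(x_i,x_j)$ for $i\ne j$. The points $(\beta(x_i),\pm x_i)$ then form an $L$-steep set with at least $2Q+1$ elements. This contradicts part 1 of Lemma \ref{lem}. Q.E.D.

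\vspace{5mm}
{\bf Proof of Theorem \ref{price}}

\emph{Sufficiency.} Let $Q=2^{d(d+1)/2}$. By Theorem \ref{main} we must show that $\ell_Q>0$. Suppose not. Identify $H$ with the range $E\subset\R^m$ of the analysis operator, so that $\beta(z)=|z|$. Taking both representatives of each class, we obtain a sequence of tuples $z_0,\ldots,z_{2Q}$ of distinct vectors of $E$ along which
\begin{equation}\label{eq:small}
\norm{\,|z_i|-|z_j|\,}=o(\norm{z_i-z_j})\qquad(i\ne j).
\end{equation}
We suppress the index of the sequence. After passing to a subsequence, each $z_i$ stays in a fixed closed orthant, the directions of all differences converge, and all ratios of distances converge in $[0,\infty]$.

Build a tree of index sets with root $\{0,\ldots,2Q\}$. For a set $I$ with $|I|\ge2$, let $\Delta_I$ be the diameter of $\{z_i:i\in I\}$. The children of $I$ are the classes of the equivalence relation $\norm{z_i-z_j}=o(\Delta_I)$; there are at least two. The leaves are the $2Q+1$ singletons. The height of $I$ is the length of a longest path from $I$ down to a leaf.

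Let $I$ have height $h\ge1$ and $p$ children. We claim that
\begin{equation}\label{eq:branch}
p\,2^{h-1}\le2^{d+1}\ \text{ if $I$ is the root},\qquad p\,2^{h-1}\le2^d\ \text{ otherwise}.
\end{equation}

Choose a path $I=I_h\supset\cdots\supset I_0=\{*\}$. For $1\le s<h$ pick $i_s\in I_s\setminus I_{s-1}$, and put
\[
t_s=\norm{z_{i_s}-z_*},\qquad v_s=\lim\,(z_{i_s}-z_*)/t_s\in E .
\]
In the list $t_1,\ldots,t_{h-1},\Delta_I$, each term is of smaller order than the next. If $v_s(k)\ne0$, then by (\ref{eq:small}) the numbers $z_{i_s}(k)$ and $z_*(k)$ eventually have opposite signs, and $|z_*(k)|/t_s\to|v_s(k)|/2$. Therefore the unit vectors $v_1,\ldots,v_{h-1}$ have disjoint supports, and $z_*=o(\Delta_I)$ on the union $S$ of these supports.

Take one index $i$ from each child of $I$, and let $u_1,\ldots,u_p$ be the corresponding vectors $z_i/\Delta_I$. Their mutual distances are at most $1$ and bounded away from $0$. Up to errors $o(1)$ they satisfy
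\[
|u_1|=\cdots=|u_p|,\qquad u_a=0\text{ on }S\quad(1\le a\le p).
\]
Together with membership in $E$ and in the fixed orthants, this is a fixed homogeneous system of linear equations and inequalities. By Hoffman's theorem \cite{Hof52}, the distance to the solution set of a consistent linear system is at most a constant times the violation of the constraints. So there are exact solutions $u_a'=u_a+o(1)$. Far along the sequence, the $p\,2^{h-1}$ vectors
\[
u_a'\pm v_1\pm\cdots\pm v_{h-1}
\]
are distinct and have the same modulus. A fiber contains at most $2^{d+1}$ vectors, which proves the first half of (\ref{eq:branch}).

Let $\Delta$ be the diameter at the root. Some $z_i$ has norm at least $\Delta/2$, so by (\ref{eq:small}) all of them have norm at least $(\frac12-o(1))\Delta$. If $I$ is not the root, this gives $\norm{u_a}\to\infty$. The displayed vectors stay at bounded mutual distances, so eventually no two of them are opposite. They then define distinct classes, which proves the second half.

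Since $p\ge2$, the root has height at most $d+1$. The numbers $P_h=\prod_{s=1}^h2^{d+1-s}$ are nondecreasing for $0\le h\le d+1$, and $P_{d+1}=Q$. By (\ref{eq:branch}) and induction, a set of height $h$ other than the root has at most $P_h$ elements. So the root has at most $2P_{d+1}=2Q$ elements, a contradiction.

\emph{Sharpness.} Let $H=\R^2\oplus\R^4\oplus\cdots\oplus\R^{2^d}$. Write $x=(z^1,\ldots,z^d)$, and let $a_i$ be the sum of the entries of $z^i$. Consider the frame with coefficients
\[
\ip\sigma{z^i}\quad(1\le i\le d),\qquad\ip\sigma{z^i}+a_j\quad(1\le i<j\le d),
\]
where $\sigma$ runs over $\{-1,1\}^{2^i}$.

We first bound the fibers. For $z\in\R^{2^i}$, the numbers $\ip\sigma z^2$ determine $\norm z$ and all products of two different entries. Hence they determine $z$
\begin{itemize}
\item up to sign, if $z=0$ or $z$ has at least three nonzero entries;
\item up to sign and an exchange of the nonzero entries, if it has two;
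\item up to sign and position of the nonzero entry, if it has one.
\end{itemize}
So at most $2^i$ of the possibilities have a prescribed nonzero sum, and at most two have sum zero.

The data contain all $|a_i|$. If these vanish, there are at most $2^d$ signals. Otherwise let $i$ be the last index with $a_i\ne0$, and choose the representative with $a_i>0$. For $j<i$, the numbers $|\ip\sigma{z^j}|$ and $|\ip\sigma{z^j}+a_i|$ determine $z^j$. There are at most $2^i$ choices for $z^i$ and two for each later block. Every fiber thus has at most $2^i\,2^{d-i}=2^d$ elements.

Now consider the $2^{d(d+1)/2}$ signals in which each $z^i$ is $\eps^i$ times a standard basis vector. Suppose two of them first differ in block $i$. Their entries are nonnegative, so their distance $D$ is at least $\eps^i$. The magnitudes $|\ip\sigma{z^s}|=\eps^s$ are the same for both. The magnitudes
\[
|\ip\sigma{z^s}+a_j|=\eps^s\pm\eps^j
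\]
can differ only when $j>s\ge i$. Hence the two measurement vectors differ by $O(\eps^{i+1})$. Letting $\eps\to0$ shows that $\ell_Q=0$ for every $Q<2^{d(d+1)/2}$. By Theorem \ref{main}, no such $Q$ admits a Lipschitz $Q$-valued left inverse. Q.E.D.

\end{document}
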